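# A sharp trade-off between exact and indirect information in semiparametric models

Claude

*Autonomous unpublished manuscript*

## Abstract

For a large class of semiparametric likelihoods, Mao (2018) expressed the information operator for a measure $\eta$ as a multiplication operator plus an integral operator. We ask where the multiplier comes from, and how far the integral part can compensate when it is small. We first show that the arbitrary linear functional allowed in such a likelihood must be a sum of evaluations at finitely many distinct points. The multiplier is therefore always the intensity of exact observations. We then prove a universal exponential inequality, with optimal exponent, that links the multiplier, the diagonal of the kernel and the efficiency bound for the cumulative function of $\eta$. It yields necessary and sufficient conditions for bounded efficiency bounds, and identifies Szegő's condition on the multiplier as the threshold for integrable ones. The results are applied to censored data and to mixture models with validation sampling.

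## 1 Introduction

Consider a right-censored event time with continuous cumulative hazard function $\eta$. The information operator for $\eta$ is multiplication by the at-risk probability $\gamma$, and the efficiency bound for $\eta(t)$ is
$$
v(t)=\int_0^t\frac{d\eta(u)}{\gamma(u)}. \tag{1}
$$
Here $\gamma$ is the rate, relative to $\eta$, at which events are seen exactly, and root-$n$ estimation requires that this rate be not too small. Neither fact is evident once the data also contain indirect information on $\eta$.

Mao (2018) observed that many models for survival data, inverse problems and missing data have a log-likelihood of the form
$$
\log p_{\theta,\eta}=r(\theta)+f\Big\{\int g(u;\theta)\,d\eta(u)\Big\}+L(\log\dot\eta). \tag{2}
$$
Here $\dot\eta$ is a density of $\eta$, the functions $r,f,g$ depend on the data, and $L$ is an arbitrary data-dependent linear functional. Mao showed that the information operator is then the sum of multiplication by a function $\gamma$ and an integral operator with a kernel $\kappa$. Two cases were singled out: Category 1, in which $\gamma$ is bounded above and away from zero, and Category 2, in which $\gamma\equiv0$. The formula raises two questions.

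**Question 1.** Which functionals $L$ can occur? In all of Mao's examples $L$ is a sum of point evaluations. The form (2), however, seems to allow weights, derivatives or stochastic integrals, and hence a multiplier that has nothing to do with exact observation.

**Question 2.** What replaces (1) when $\kappa\ne0$? In particular, how small can $\gamma$ be, between the two categories, if $\eta(\cdot)$ is to remain regularly estimable?

We know of no earlier treatment of the first question. On the second, efficient estimation with a fixed positive fraction of exact observations was studied by Bickel & Ritov (1993) and Huang (1999), among others. With no exact observations, van der Vaart (1991, §7) and Escanciano (2023) deduced infinite efficiency bounds from smoothness of a mixing kernel.

The closest quantitative results concern the $m\times m$ triangular matrix of ones, whose factorization norm grows like $\pi^{-1}\log m$ (Kwapień & Pełczyński, 1970; Mathias, 1993). The lower-order terms have recently been refined by Henzinger et al. (2025) and Upadhyay (2027). Liu et al. (2026) found a related squared logarithm in locally private estimation of a distribution function. These results bound a maximal or average error, and involve no variable multiplier.

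In this paper we answer both questions. Theorem 1 shows that $L$ is necessarily a simple point process with intensity $\gamma\,d\eta$. Theorem 2 shows, in the case of concave $f$, that
$$
\int\exp\Big[-\frac\pi2\Big\{\frac{v(t)}c+c\,\kappa(t,t)\Big\}\Big]\frac{d\eta(t)}{\gamma(t)}\le 2\pi e\,c\qquad(c>0),
$$
and gives the corresponding statement for general $f$. No continuity or monotonicity of $\gamma$, $\kappa$ or $v$ is assumed, and the factor $\pi/2$ cannot be reduced.

## 2 The general results

Fix $\theta$ and a non-zero, finite, non-atomic Borel measure $\eta$ on $\mathbb R$. Write $\eta(t)=\eta(-\infty,t]$, let $E$ denote expectation under $(\theta,\eta)$, and let $\mathcal B$ be the space of bounded Borel functions. We treat two cases together.

* If the parameter ranges over finite measures, put $d\eta_a=e^a\,d\eta$ and $\dot H=\mathcal B$.
* If it ranges over probability measures, put $d\eta_a=e^a\,d\eta/\int e^a\,d\eta$ and $\dot H=\{a\in\mathcal B:\int a\,d\eta=0\}$.

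The first condition spells out (2). As in Mao (2018, Remark 1 and §3.2), $g$ may be vector-valued, with a finite dimension that depends on the data. All data-dependent functions are jointly measurable.

**Condition 1** (Form of the likelihood). For every $a\in\mathcal B$, the measure $\eta_a$ is in the parameter space and, almost surely,
$$
\log\frac{p_{\theta,\eta_a}}{p_{\theta,\eta}}=f\Big(\int g\,d\eta_a\Big)-f\Big(\int g\,d\eta\Big)+L\Big(\log\frac{d\eta_a}{d\eta}\Big).
$$
Here $\int|g|\,d\eta<\infty$, $f$ is continuous at $\int g\,d\eta$, and $L$ is a linear map from $\mathcal B$ to real random variables, identified up to almost sure equality.

No positivity or continuity of $L$ is assumed. Let $\dot f$ and $\ddot f$ be the gradient and Hessian of $f$ at $\int g\,d\eta$, and define
$$
G(u)=\dot f^{\rm T}g(u),\qquad \kappa(s,u)=-E\{g(s)^{\rm T}\ddot f\,g(u)\},\qquad Ba=L(a)+\int Ga\,d\eta .
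$$
Thus $Ba$ is the score along the path $(1+xa)\,d\eta$ at $x=0$. The second condition asks that these objects exist and that the usual two identities for a score hold. It is needed only at the one parameter value $\eta$.

**Condition 2** (Smoothness). The derivatives $\dot f,\ddot f$ exist,
$$
E\Big\{L(1)^2+\Big(\int|G|\,d\eta\Big)^2+\iint|g(s)^{\rm T}\ddot f\,g(u)|\,d\eta(s)\,d\eta(u)\Big\}<\infty,
$$
and, for all $a\in\dot H$,
$$
E(Ba)=0,\qquad E(Ba)^2=E\,L(a^2)+\iint\kappa(s,u)a(s)a(u)\,d\eta(s)\,d\eta(u). \tag{3}
$$

Our first theorem answers Question 1. It is proved in the Appendix, as are Lemma 1 and Theorem 2.

**Theorem 1.** *(a) Under Condition 1 there is a finite non-negative random measure $N$, with no atom of mass greater than one, such that $L(a)=\int a\,dN$ almost surely for each $a\in\mathcal B$.*

*(b) Under Conditions 1 and 2 there are a finite random number $M\ge0$ and distinct random points $T_1,\dots,T_M$ such that*
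$$
L(a)=\sum_{i=1}^M a(T_i),\qquad E\,L(a)=\int a\gamma\,d\eta\qquad(a\in\mathcal B).
$$
*Here $\gamma=-E(G)$ for finite measures, and $\gamma=E(M)-E(G-\int G\,d\eta)$ for probability measures. Consequently $\gamma\ge0$ and*
$$
E(Ba)^2=\int\gamma a^2\,d\eta+\iint\kappa(s,u)a(s)a(u)\,d\eta(s)\,d\eta(u)\qquad(a\in\dot H). \tag{4}
$$

So the last term of (2) can only contribute a factor $\dot\eta(T_1)\cdots\dot\eta(T_M)$ to the likelihood. We call the $T_i$ the exact observations. In particular, $\gamma=0$ almost everywhere only if $L=0$, which is the converse of Mao's Proposition 1.

Formula (4) is Mao's, except that the constant $E(M)$ is absent from the arXiv statement for probability measures. Direct sampling from $\eta$, where $f=0$ and $\gamma=1$, shows that it is needed.

**Remark 1.** Part (b) fails without Condition 2. Let $0<\alpha<1$, let $\lambda$ be a probability density on $[0,1]$, and let $\lambda_l$ be its average over the dyadic intervals of length $2^{-l}$. By Jensen's inequality and martingale convergence, $S_l=\int\lambda_l^\alpha$ decreases from $S_0=1$ to $\int\lambda^\alpha$.

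Observe either a point $T$, with sub-density $\lambda^\alpha/2$, or an integer $l\ge1$, with probability $(S_{l-1}-S_l+2^{-l})/2$. The total probability is one. Condition 1 holds at the uniform distribution: for a point take $L(a)=\alpha a(T)$ and $f=0$, and for an integer $l$ take $L=0$ and let $g$ consist of the $2^l$ dyadic indicators. Thus every weight permitted by part (a) occurs.

We turn to Question 2. Define
$$
v(t)=\sup_{a\in\dot H}\Big\{2\int_{-\infty}^ta\,d\eta-E(Ba)^2\Big\}\in[0,\infty]. \tag{5}
$$
Equivalently, $v(t)$ is the least constant such that $(\int_{-\infty}^ta\,d\eta)^2\le v(t)E(Ba)^2$ on $\dot H$, and is infinite if there is no such constant. It is lower semicontinuous, hence measurable.

An influence function $\psi$ for $\eta(t)$ satisfies $E(\psi Ba)=\int_{-\infty}^ta\,d\eta$ on $\dot H$. By the Riesz representation theorem, $v(t)$ is the least variance of an influence function, and is infinite exactly when none exists. It is thus the usual efficiency bound when $\theta$ is known (van der Vaart, 1991). An unknown $\theta$ can only increase the bound, so Theorem 2 and all the necessary conditions below remain valid in that case.

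We measure the indirect information at $u$ by
$$
k(u)=E\{g(u)^{\rm T}(-\ddot f)_+\,g(u)\}\in[0,\infty],
$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. If $f$ is concave, then $k(u)=\kappa(u,u)$. The following lemma supplies directions to insert in (5), simultaneously for all $t$.

**Lemma 1.** *Let $\nu$ be a non-atomic probability measure on $\mathbb R$, and let $\sigma$ be a positive Borel function bounded above and away from zero. There is a bounded real kernel $A$, of operator norm at most one on $L_2(\nu)$, such that $\int A(s,t)\,d\nu(s)=0$ for all $t$ and*
$$
2\iint_{s\le t}A(s,t)\,d\nu(s)\,d\nu(t)-\iint\sigma(s)A(s,t)^2\,d\nu(s)\,d\nu(t)\ge\frac2\pi\Big(\int\log\frac1{2\pi\sigma}\,d\nu-1\Big).
$$

**Theorem 2.** *Under Conditions 1 and 2, for every $c>0$,*
$$
\int_{\{v+k<\infty\}}\exp\Big[-\frac\pi2\Big\{\frac{v(t)}c+c\,k(t)\Big\}\Big]\frac{d\eta(t)}{\gamma(t)}\le2\pi e\,c, \tag{6}
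$$
*where $1/0=\infty$.*

Proposition 1 below shows that (6) is attained up to an absolute factor and that its exponent is optimal. We first record what it demands of the multiplier.

**Corollary 1.** *Assume Conditions 1 and 2. For positive constants $k_0,v_0$ put*
$$
\Gamma(k_0,v_0)=2\pi e\,(v_0/k_0)^{1/2}\exp\{\pi(k_0v_0)^{1/2}\}.
$$

*(a) If $k\le k_0$ and $v\le v_0$ on a Borel set $S$, then $\int_S\gamma^{-1}d\eta\le\Gamma(k_0,v_0)$. In particular, $v=\infty$ almost everywhere on $\{\gamma=0,\ k<\infty\}$.*

*(b) If $\int k\,d\eta\le k_0$ and $\int v\,d\eta\le v_0$, then $\gamma$ satisfies Szegő's condition*
$$
\int\log\gamma\,d\eta>-\infty. \tag{7}
$$
*If moreover $\eta(\mathbb R)=1$, then $\exp(-\int\log\gamma\,d\eta)\le\Gamma(k_0,v_0)$.*

*Proof.* Take $c=(v_0/k_0)^{1/2}$ in (6). For (a), restrict the integral to $S$; the last assertion follows by taking $S=\{v+k\le n\}$ for $n=1,2,\dots$. For (b), apply Jensen's inequality under $\eta/\eta(\mathbb R)$. ∎

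Combining part (a) with the standard Fredholm argument gives a complete criterion. Write $|\ddot f|$ for the matrix absolute value.

**Corollary 2.** *Assume Conditions 1 and 2, and suppose that $E\{g(u)^{\rm T}|\ddot f|g(u)\}$ is bounded in $u$. Then $\sup_tv(t)<\infty$ if and only if both of the following hold:*

*(a) $\int\gamma^{-1}d\eta<\infty$;*

*(b) the continuous extension of $B$ to the closure $\mathcal H$ of $\dot H$ in $L_2(\gamma\,d\eta)$, which exists under (a), is one-to-one.*

*Proof.* Since $k$ is bounded, (a) is necessary by Corollary 1. Assume (a). By the Cauchy–Schwarz inequality, the functionals $a\mapsto\int_{-\infty}^ta\,d\eta$ are uniformly bounded on $\mathcal H$.

The quadratic form $(\int ga\,d\eta)^{\rm T}\ddot f(\int ga\,d\eta)$ is that of a finite-rank operator on $\mathcal H$. Diagonalizing $\ddot f$ shows that its trace norm is at most $\int g^{\rm T}|\ddot f|g\,\gamma^{-1}d\eta$, which has finite mean. By (4), $B$ extends continuously to $\mathcal H$, and $B^*B$ is the identity plus a compact operator.

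If $B$ is one-to-one, it is therefore bounded below, and $v$ is bounded. If $Ba=0$ for some $a\ne0$, then $\int_{-\infty}^ta\,d\eta\ne0$ for some $t$, and $v(t)=\infty$ there. ∎

## 3 Applications

### 3.1 The Cox model with a surveillance window

Let $T$ have conditional cumulative hazard $e^{\theta^{\rm T}Z}\Lambda(t)$ on $[0,\tau]$, where $Z$ is bounded and $\eta=\Lambda$ is continuous and finite. A subject is watched during $(U_1,U_2]\subset[0,\tau]$, with $(U_1,U_2)$ independent of $T$ given $Z$. The time $T$ is recorded if it falls in this window. Otherwise one learns only on which side it lies.

Let $X$ be the point of $[U_1,U_2]$ nearest to $T$. The likelihood has the form (2) with
$$
g(u)=e^{\theta^{\rm T}Z}I(u\le X),\qquad L(a)=I(U_1<T\le U_2)\,a(T),
$$
and with $f(x)=\log(1-e^{-x})$ if $T\le U_1$ and $f(x)=-x$ otherwise. The first two derivatives of the log-likelihood along each path are bounded near the origin, so Condition 2 holds.

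By Theorem 1, the multiplier is the intensity of recorded events,
$$
\gamma(t)=E\big[I(U_1<t\le U_2)\,e^{\theta^{\rm T}Z}\exp\{-e^{\theta^{\rm T}Z}\Lambda(t)\}\big].
$$
Also $k$ is at most a constant times $E\{\Lambda(U_1)^{-1};\Lambda(U_1)>0\}$, which we assume finite. As $f$ is concave, $E(Ba)^2\ge\int\gamma a^2d\Lambda$, so the injectivity in Corollary 2 is automatic. With $\theta$ known, the efficiency bound for $\Lambda(t)$ is therefore bounded on $[0,\tau]$ if and only if
$$
\int_0^\tau\frac{d\Lambda(t)}{{\rm pr}(U_1<t\le U_2)}<\infty .
$$

### 3.2 Mixture models with validation sampling

Let $Z\sim\eta$. Given $Z=z$, the value is revealed ($R=1$) with known probability $\varepsilon(z)$. Otherwise ($R=0$) one sees a proxy $X$ with known sub-density $p(x\mid z)$ relative to a measure $\omega$. Write $p_\eta(x)=\int p(x\mid z)\,d\eta(z)$.

Here $L(a)=Ra(Z)$. Take $g=p(X\mid\cdot)$ and $f=\log$ when $R=0$, and $g=0$, $f=0$ when $R=1$. Condition 2 holds without further assumptions. Indeed, the three terms in its moment bound are at most one, $Ba$ is the conditional mean of $a(Z)$ given the data, and $(Ba)^2=L(a^2)-\ddot f(\int ga\,d\eta)^2$ identically. We obtain
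$$
\gamma(z)=\varepsilon(z),\qquad k(z)=\int_{\{p_\eta>0\}}\frac{p(x\mid z)^2}{p_\eta(x)}\,d\omega(x).
$$

Without validation, Corollary 1(a) shows that $\eta(z)$ has no influence function at almost every $z$ for which $p(\cdot\mid z)$ has finite chi-squared divergence from $p_\eta$. Mao (2018, §3.3) anticipated such a conclusion for kernels smooth in $z$. For the almost-everywhere statement no smoothness is needed.

With validation the conclusion is quantitative. If $X$ takes at most $d$ values, then $\int k\,d\eta\le d$. The same bound holds for interval censoring by $K$ examination times independent of $Z$, with $d=E(K)+1$, as one sees by conditioning on these times. Let $\bar\varepsilon=\exp\int\log\varepsilon\,d\eta$ be the geometric mean of the validation probability. For fixed finite $d$, Corollary 1(b) gives
$$
\int v\,d\eta\ge\{1+o(1)\}\frac{\log^2(1/\bar\varepsilon)}{\pi^2d}\qquad(\bar\varepsilon\to0),
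$$
uniformly over all such proxies and validation schemes. A binary proxy with a randomized design shows that Theorem 2 is sharp.

**Proposition 1.** *For every integer $m\ge1$ there are a model of this type and a constant $c>0$ such that, for all $0<\alpha\le1$,*
$$
\int\exp\Big[-\frac{\alpha\pi}2\Big\{\frac{v(t)}c+c\,k(t)\Big\}\Big]\frac{d\eta(t)}{\gamma(t)}\ge\pi e^{-2}\,m^{1-\alpha}c .
$$
*Hence (6) fails if $\pi/2$ is replaced by a smaller number, whatever constant replaces $2\pi e$.*

*Proof.* Let $\eta$ be uniform on $[0,1]$, let $s_m=\sum_{j\le m}j^{-1}$, and validate with constant probability $\varepsilon=(1+2ms_m)^{-1}$. The proxy is $(J,Y)$. Here $J$ is independent of $Z$ with ${\rm pr}(J=j)=(js_m)^{-1}$ for $j\le m$, and $Y=\pm1$ has conditional mean $\cos(\pi JZ)$.

For this model use the representation $g(u)=(1-R)Y\cos(\pi Ju)$ and $f(x)=\log(1+x)$. Conditions 1 and 2 hold as above, with $\ddot f=-1$ and $\gamma=\varepsilon$. Put $\beta=(1-\varepsilon)/(2s_m)=m\varepsilon$. Then
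$$
k(t)=2\beta\sum_{j\le m}\frac{\cos^2(\pi jt)}j .
$$
The functions $\sqrt2\cos(\pi ju)$, $j\ge1$, form an orthonormal basis of the mean-zero functions. They diagonalize (4), with eigenvalues $\lambda_j=\varepsilon+\beta j^{-1}I(j\le m)$. Since $\sum_{j>m}j^{-2}\le m^{-1}$,
$$
v(t)=\sum_{j\ge1}\frac{2\sin^2(\pi jt)}{\pi^2j^2\lambda_j}\le\frac2{\pi^2\beta}\Big\{\sum_{j\le m}\frac{\sin^2(\pi jt)}j+1\Big\}.
$$
With $c=(\pi\beta)^{-1}$ we get $(\pi/2)(v/c+ck)\le s_m+1\le\log m+2$ at every $t$. Finally, $\gamma^{-1}=\pi mc$. ∎

In this example $\int v\,d\eta\le\{2\pi^{-2}+o(1)\}\log^2(1/\varepsilon)$ as $m\to\infty$. The validated observations alone would give $1/(6\varepsilon)$.

### 3.3 Counting processes with auxiliary measurements

We now show that Szegő's condition is the exact threshold for monotone multipliers, such as those produced by right censoring.

Let $\gamma\ge0$ be bounded, and let $h_1,h_2,\dots$ satisfy $\sum_j(\int|h_j|\,d\eta)^2<\infty$. Observe a Poisson process with intensity $\gamma\,d\eta$ and an independent pair $(J,Y)$, where ${\rm pr}(J=j)=2^{-j}$ and $Y$ given $J$ is normal with mean $2^{J/2}\int h_J\,d\eta$ and variance one. Conditions 1 and 2 hold for finite measures, with $g=(\gamma,2^{J/2}h_J)^{\rm T}$ and $f(x)=-x_1-(Y-x_2)^2/2$. Direct calculation gives
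$$
E(Ba)^2=\int\gamma a^2\,d\eta+\sum_j\Big(\int h_ja\,d\eta\Big)^2,\qquad k=\sum_jh_j^2. \tag{8}
$$

**Proposition 2.** *Let $\eta$ be carried by $[0,\tau]$, and let $\gamma\ge0$ be bounded and non-increasing. There is a model satisfying Conditions 1 and 2, with multiplier $\gamma$ and with $\int(k+v)\,d\eta<\infty$, if and only if (7) holds.*

*Proof.* Necessity is Corollary 1(b). For sufficiency we apply the dyadic decomposition of partial sums, as used by Dwork et al. (2010) and Chan et al. (2011), on the time scale
$$
x(t)=\int_0^t\gamma^{-1}d\eta\le\eta(\tau)/\gamma(t).
$$
By (7), the function $b(t)=\log_2\max\{1,x(t)\}$ is $\eta$-integrable.

Enumerate as $D_1,D_2,\dots$ the intervals $[i2^l,(i+1)2^l)$ with integers $i\ge1$ and $l\ge0$, and put $h_j(u)=I\{x(u)\in D_j\}$. A number $x$ lies in at most one such interval of length $2^l$, and in none if $2^l>x$. Hence $k\le1+b$ is integrable. Also $\sum_j(\int h_j\,d\eta)^2\le\eta(\tau)\int k\,d\eta<\infty$, so the construction above applies.

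Fix $t$ with $x=x(t)<\infty$. If $x\ge1$ and $l=\lfloor\log_2x\rfloor$, each of $[1,2^l)$ and $[2^l,\lfloor x\rfloor)$ is a disjoint union of at most $l$ of the $D_j$. Thus, whatever the value of $x$, the interval $[0,x)$ is a disjoint union of at most $2b(t)$ of the $D_j$ and a set of length at most two.

The inverse images of these sets under $x(\cdot)$ partition $[0,t]$ up to an $\eta$-null set. The integral of $\gamma^{-1}d\eta$ over the last inverse image is at most two. The Cauchy–Schwarz inequality and (8) give
$$
\Big(\int_0^ta\,d\eta\Big)^2\le\{2b(t)+2\}\,E(Ba)^2 .
$$
So $v\le2b+2$ is integrable. ∎

For example, if $\eta$ is Lebesgue measure on $[0,1]$ and $\gamma(t)=\exp\{-(1-t)^{-\alpha}\}$ with $\alpha>0$, such a model exists exactly when $\alpha<1$. Without auxiliary measurements, (1) fails to be integrable already for $\gamma(t)=(1-t)^2$.

**Remark 2.** Square-integrability of $\kappa$, which Mao uses to obtain compactness, cannot replace the assumptions on $k$. Let $\eta$ be Lebesgue measure on $[0,1]$. In (8) take $\gamma=0$ and $h_j=j^{-3/8}\chi_j$, where $\chi_j$ is the orthonormal Haar basis in its usual order. Since $(\int|\chi_j|\,d\eta)^2\le2/j$, the construction applies.

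Then $\iint\kappa^2=\sum j^{-3/2}<\infty$. Yet $v(t)=\sum_jj^{3/4}(\int_0^t\chi_j)^2$ is bounded, because the $l$th Haar level contributes at most one term, of size $O(2^{-l/4})$. Here $k=\infty$ almost everywhere. Root-$n$ estimation without exact observations is also known in deconvolution with sufficiently singular errors (Söhl & Trabs, 2012).

## 4 Remarks

For a smooth likelihood of the form (2), the multiplier can be found without differentiation, as the intensity of the points at which $\dot\eta$ is evaluated. Together with $k$, it constrains the efficiency bound through (6), and no integral equation has to be solved. If $k$ is bounded, a bounded $v$ requires $1/\gamma$ to be integrable. If $k$ is integrable, an integrable $v$ requires $\log\gamma$ to be integrable.

We have not determined the best constant on the right of (6); by Proposition 1 it lies between $\pi e^{-2}$ and $2\pi e$. The sufficiency of (7) is proved only for monotone multipliers. Finally, the results concern information bounds, and the construction of estimators attaining them is a separate matter.

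## Appendix

*Proof of Theorem 1.* We test the normalization of the likelihood on rapidly oscillating densities, a device familiar from weak semicontinuity in the calculus of variations (Dacorogna, 2008).

Write the log-likelihood ratio in Condition 1 as $L(a)+\Phi(a)$. For probability measures, $\Phi(a)$ includes the term $-L(1)\log\int e^ad\eta$. Since $p_{\theta,\eta_a}$ is a density,
$$
E\exp\{L(a)+\Phi(a)\}\le1. \tag{A1}
$$
Call a uniformly bounded sequence $(a_n)$ *negligible* if $e^{a_n}\to1$ weak\* in $L_\infty(\eta)$. For such a sequence, $\int g\,d\eta_{a_n}\to\int g\,d\eta$ and $\int e^{a_n}d\eta\to\eta(\mathbb R)$, so $\Phi(a_n)\to0$ almost surely. Hence, for any $m$ negligible sequences $(a_{nj})_{n\ge1}$, Fatou's lemma and (A1) give
$$
E\Big\{\liminf_n\frac1m\sum_{j=1}^me^{L(a_{nj})}\Big\}\le1. \tag{A2}
$$

Put $U(t)=\eta(t)/\eta(\mathbb R)$, which is uniformly distributed under $\eta/\eta(\mathbb R)$. For fixed $m$, the sets
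$$
D_{nj}=\{t:\lfloor nmU(t)\rfloor\equiv j\ ({\rm mod}\ m)\}\qquad(j=1,\dots,m)
$$
partition $\mathbb R$. Their indicators tend weak\* to $1/m$, as is checked against indicators of intervals.

*Continuity.* Let $a_n$ be uniformly bounded and tend to zero $\eta$-almost everywhere. Then $(sa_n)$ is negligible for every real $s$. By (A1) and Markov's inequality, for $x>0$,
$$
{\rm pr}\{sL(a_n)>x+1\}\le e^{-x}+{\rm pr}\{\Phi(sa_n)<-1\}.
$$
Taking $s=\pm(x+1)/\delta$ gives $\limsup_n{\rm pr}\{|L(a_n)|>\delta\}\le2e^{-x}$ for all $x,\delta>0$. So $L(a_n)\to0$ in probability. In particular, $L(a)=0$ almost surely when $a=0$ almost everywhere.

*Positivity.* Fix a Borel set $C$ and $0<\rho<1$. With $m=2$, define negligible sequences by
$$
e^{a_n^\pm}=1\pm\rho\,1_C\,(1_{D_{n1}}-1_{D_{n2}}).
$$
Their sum is $a_n^++a_n^-=1_C\log(1-\rho^2)$. By (A2) and the arithmetic–geometric mean inequality,
$$
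E\{(1-\rho^2)^{L(1_C)/2}\}\le1.
$$
Letting $\rho\uparrow1$ shows that $L(1_C)\ge0$ almost surely.

*Representation.* By positivity, the map $t\mapsto L(1_{(-\infty,t]})$ is almost surely non-decreasing on the rationals. By continuity and monotonicity, it is almost surely right-continuous there, with limits $0$ and $L(1)$ at $-\infty$ and $+\infty$. It therefore defines a finite random measure $N$.

The functions $a$ with $L(a)=\int a\,dN$ almost surely form a vector space. This space contains the constants and the indicators of rational half-lines, and is closed under bounded pointwise limits. By the monotone class theorem it is all of $\mathcal B$. In particular, each fixed $\eta$-null set is almost surely $N$-null.

*Size of the atoms.* Let $w=\max_tN\{t\}$, and use the negligible sequences $e^{a_{nj}}=(1+m1_{D_{nj}})/2$. For each $n$, some $D_{nj}$ has $N$-measure at least $w$. So (A2) gives
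$$
E\big\{2^{-N(\mathbb R)}(1+m)^w/m\big\}\le1 .
$$
Letting $m\to\infty$ shows, by Fatou's lemma, that $w\le1$ almost surely. This proves (a).

For (b), let $I_{nj}=\{(j-1)2^{-n}\le U<j2^{-n}\}$, and let $\xi_1,\xi_2,\dots$ be independent symmetric signs, independent of the data. Put
$$
a_n=(-1)^{\lfloor2^{n+1}U\rfloor}\sum_{j=1}^{2^n}\xi_j1_{I_{nj}} .
$$
For every choice of signs, $a_n^2=1$ almost everywhere and $a_n$ integrates to zero over each $I_{nj}$. Hence $a_n\in\dot H$ and $a_n\to0$ weak\*.

Let $E$ now also average over the signs. By Condition 2 and dominated convergence, both $E(\int Ga_n\,d\eta)^2$ and the mean of $\iint\kappa(s,u)a_n(s)a_n(u)\,d\eta(s)\,d\eta(u)$ tend to zero. So (3) yields $E(\int a_n\,dN)^2\to E\,N(\mathbb R)$. On the other hand, averaging over the signs first,
$$
E\Big(\int a_n\,dN\Big)^2\le E\sum_jN(I_{nj})^2\longrightarrow E\sum_tN\{t\}^2 .
$$
The limit holds by dominated convergence, with bound $L(1)^2$. Here we use that $\{U=1\}$ and the countably many non-degenerate level sets of $U$ are $\eta$-null, and that the nested partitions separate all other points.

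Thus $E\,N(\mathbb R)\le E\sum_tN\{t\}^2$. By (a),
$$
\sum_tN\{t\}^2\le\sum_tN\{t\}\le N(\mathbb R),
$$
so both inequalities are almost surely equalities. Hence $N$ is a finite sum of unit masses at distinct points.

The formulas for $\gamma$ follow from $E(Ba)=0$, applied to $a$ for finite measures and to $a-\int a\,d\eta$ for probability measures. Then (3) becomes (4). ∎

*Proof of Lemma 1.* We use explicit eigenfunctions of a multiplication operator perturbed by the skew part of the integration operator. That such equations can be integrated in closed form is classical in the theory of Volterra operators (Gohberg & Krein, 1970); all we need is verified here.

The function $\ell(\mu)=\int(\sigma+\mu)^{-1}d\nu$ is continuous on $[0,\infty)$ and decreases strictly to zero. For each of the finitely many integers $j\ge1$ with $2\pi j<\ell(0)$, let $\mu_j>0$ solve $\ell(\mu_j)=2\pi j$. Define
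$$
w_j=\frac1{\sigma+\mu_j},\qquad\Theta_j(t)=\int_{-\infty}^tw_j\,d\nu,\qquad\phi_j=w_je^{i\Theta_j}.
$$
As $\nu$ has no atoms, the chain rule gives
$$
i\int_{-\infty}^t\phi_j\,d\nu=e^{i\Theta_j(t)}-1. \tag{A3}
$$
Since $\Theta_j(\infty)=2\pi j$, we have $\int\phi_j\,d\nu=0$. For $j\ne l$, the identity $w_j-w_l=(\mu_l-\mu_j)w_jw_l$ gives
$$
\int\phi_j\bar\phi_l\,d\nu=\frac1{\mu_l-\mu_j}\int e^{i(\Theta_j-\Theta_l)}\,d(\Theta_j-\Theta_l)=0 .
$$

Put $e_j=\phi_j/\|\phi_j\|_{L_2(\nu)}$ and
$$
\Pi(s,t)=\sum_je_j(s)\overline{e_j(t)},\qquad A=i(\Pi-\bar\Pi)=2\,{\rm Re}(i\Pi),
$$
where an empty sum is zero. The kernel $A$ is real and bounded, and has mean zero in $s$. Both $\Pi$ and its complex conjugate $\bar\Pi$ are kernels of orthogonal projections. Their difference lies between $-I$ and $I$, so $A$ has norm at most one.

By (A3) and $\int\phi_j\,d\nu=0$,
$$
\iint_{s\le t}i\phi_j(s)\overline{\phi_j(t)}\,d\nu(s)\,d\nu(t)=\int w_j\,d\nu=\int(\sigma+\mu_j)|\phi_j|^2\,d\nu .
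$$
Writing $Q=\sum_j\int\sigma|e_j|^2d\nu$, we conclude that
$$
2\iint_{s\le t}A\,d\nu\,d\nu=4Q+4\sum_j\mu_j,\qquad
\iint\sigma(s)A^2\,d\nu\,d\nu\le4\iint\sigma(s)|\Pi|^2\,d\nu\,d\nu=4Q .
$$
The left side in the lemma is therefore at least $4\sum_j\mu_j$.

For $\mu>0$, the number of $j$ with $\mu_j>\mu$ is the number of positive integers smaller than $\ell(\mu)/(2\pi)$. This is at least $\ell(\mu)/(2\pi)-1$. Hence
$$
\sum_j\mu_j\ge\int_0^{1/(2\pi)}\Big\{\frac{\ell(\mu)}{2\pi}-1\Big\}d\mu=\frac1{2\pi}\Big\{\int\log\Big(1+\frac1{2\pi\sigma}\Big)d\nu-1\Big\},
$$
which proves the lemma. ∎

*Proof of Theorem 2.* Put $h=\{(-\ddot f)_+\}^{1/2}g$, so that $k(u)=E|h(u)|^2$. By (4),
$$
E(Ba)^2\le\int\gamma a^2\,d\eta+E\Big|\int ha\,d\eta\Big|^2\qquad(a\in\dot H). \tag{A4}
$$
Let $q=(\pi/2)(v/c+ck)$. For $\delta>0$ define
$$
S=\{v+k+\gamma\le\delta^{-1}\},\qquad W=\int_S\frac{e^{-q}}{\gamma+\delta}\,d\eta<\infty .
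$$
By monotone convergence as $\delta\downarrow0$, it suffices to prove $W\le2\pi ec$. We may assume $W>0$.

Define a non-atomic probability measure by $d\nu=\rho\,d\eta$, where
$$
\rho=\frac{1_S\,e^{-q}}{W(\gamma+\delta)}
$$
is bounded. Let $\sigma=ce^{-q}/W$ on $S$ and $\sigma=1$ elsewhere. Then $\sigma$ is bounded above and away from zero, and $c\gamma\rho\le\sigma$.

Let $A$ be the kernel of Lemma 1 for this $\nu$ and $\sigma$. For each $t$, the function $a=c\rho A(\cdot,t)$ is bounded and has $\eta$-integral zero, so it belongs to $\dot H$ in both cases. By (5) and (A4),
$$
\frac{v(t)}c\ge2\int_{-\infty}^tA(s,t)\,d\nu(s)-\int\sigma(s)A(s,t)^2\,d\nu(s)-c\,E\Big|\int h(s)A(s,t)\,d\nu(s)\Big|^2 .
$$
Integrate in $t$ with respect to $\nu$. Since $A$ has norm at most one, the integral of the last expectation is at most $E\int|h|^2d\nu=\int k\,d\nu$. Lemma 1 then gives
$$
\int q\,d\nu\ge\int\log\frac1{2\pi\sigma}\,d\nu-1=\int q\,d\nu+\log\frac W{2\pi c}-1 .
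$$
As $q$ is bounded on $S$, its integral cancels, and $W\le2\pi ec$. ∎

## References

Bickel, P. J. & Ritov, Y. (1993). Efficient estimation using both direct and indirect observations. *Theory Probab. Appl.* **38**, 194–213.

Chan, T.-H. H., Shi, E. & Song, D. (2011). Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* **14**, article 26.

Dacorogna, B. (2008). *Direct Methods in the Calculus of Variations*, 2nd ed. New York: Springer.

Dwork, C., Naor, M., Pitassi, T. & Rothblum, G. N. (2010). Differential privacy under continual observation. *Proc. 42nd ACM Symp. Theory of Computing*, 715–724.

Escanciano, J. C. (2023). Irregular identification of structural models with nonparametric unobserved heterogeneity. *J. Econometrics* **234**, 106–127.

Gohberg, I. C. & Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. Providence: American Mathematical Society.

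Henzinger, M., Kalinin, N. P. & Upadhyay, J. (2025). Normalized square root: sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica* **9**, 501–519.

Kwapień, S. & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43–68.

Liu, Y., Chang, X. & Hu, Q. (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.

Mao, L. (2018). A unified approach to calculation of information operators in semiparametric models. arXiv:1810.06138.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* **14**, 1152–1167.

Söhl, J. & Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Statist.* **6**, 2486–2518.

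Upadhyay, J. (2027). On the Hadamard norm of prefix-sum matrix. arXiv:2612.46509.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178–204.
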